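# Counting the false change-points of the group-fused estimator in a varying Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TVI-FL estimator fits a piece-wise constant Ising model with a group-fused penalty, which makes all the weights of a node jump together. We ask how often it jumps where the model does not. When the number of nodes grows and the lasso penalty is small, we prove that false change-points occur at the rate

$$0.435\ldots\times\lambda_1^{-2}\,\operatorname{tr}(H^{1/2})\,\big(\operatorname{tr}H^{3/2}\big)^{1/3}$$

per timestamp. Here $\lambda_1$ is the fusion parameter and $H$ is the Fisher information of the node. The estimator is asymptotically a linear smoother, and its jumps behave locally like the vertices of the concave majorant of Brownian motion with parabolic drift. The same law holds for the least-squares group fused lasso.

## 1. Introduction

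Dependence graphs rarely stay fixed over a long record. A common way to follow them is to fit one parameter vector per timestamp and to penalize consecutive differences. For Ising models, Ahmed and Xing (2009) penalize the $\ell_1$-norm of these differences. Le Bars, Humbert, Kalogeratos and Vayatis (2020) use the Euclidean norm, so that a neighborhood changes as a whole, and call the resulting method TVI-FL.

The guarantees for TVI-FL assume that the number of estimated change-points is correct, or at least bounded. Hypotheses of this kind run from Harchaoui and Lévy-Leduc (2010) and Kolar and Xing (2012) to recent work on covariance changes (Lin and Poignard, 2026). Yet in the simulations of Le Bars et al., which have two true change-points, TVI-FL reports on average between 5.6 and 29.4 of them. How many false change-points does the penalty create, and how does their number depend on the size of the graph?

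Most of what is known concerns scalar signals. There the estimator is the derivative of a taut string (Mammen and van de Geer, 1997; Davies and Kovac, 2001), whose energy on Brownian noise was studied by Lifshits and Setterqvist (2015). Rojas and Wahlberg (2014) show that consecutive changes of equal sign produce false jumps, and Lin et al. (2016) remove false jumps by post-processing. For vector signals, Bleakley and Vert (2011) study the recovery of true change-points when the dimension grows and the length is fixed. We know of no result, for any loss, that gives even the order of the number of false jumps of a group-fused estimator in growing dimension.

**Contribution.** We determine this number, with its exact constant, for TVI-FL with one observation per timestamp. On $p$ nodes, the estimator is asymptotically a kernel smoother with a bandwidth of order $\lambda_1^2/p$. One might expect it to jump about once per bandwidth, since the coordinates move together, or about $p$ times, since each coordinate has its own noise. The true order is $p^{1/3}$.

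The constant involves the one that Meyer and Woodroofe (2000) and Groeneboom (2011) found for the number of jumps of monotone estimators. What is new is that a group-fused estimator, which has no shape constraint, obeys the same cube-root law, with the dimension in the role of the sample size.

**Organization.** Sections 2 and 3 recall the model and the estimator. Section 4 states the results and outlines the argument, and Section 5 gives an example. Complete proofs are in the Appendix.

## 2. The time-varying Ising model

For a symmetric matrix $\Theta$, the Ising model on $\{-1,1\}^p$ is $\mathbb P_\Theta(x)\propto\exp\{\sum_{a<b}\theta_{ab}x_ax_b\}$. We observe independent vectors $x^{(1)},\dots,x^{(n)}$. There are times $1=T_0<T_1<\dots<T_{D+1}=n+1$ such that $x^{(i)}\sim\mathbb P_{\Theta^{(j)}}$ on the $j$-th *segment* $T_{j-1}\le i<T_j$. The length of the shortest segment is $\Delta_{\min}$.

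Fix a node $a$ and put $m=p-1$. Let $x_i\in\{-1,1\}^m$ be $x^{(i)}$ without its coordinate $a$, and let $\theta^{(j)}\in\mathbb R^m$ collect the weights of $a$ in $\Theta^{(j)}$. On segment $j$, the conditional mean of $x^{(i)}_a$ given $x_i$ is $\tanh(\theta^{(j)\top}x_i)$. The scores

$$\xi_i=\big(x_a^{(i)}-\tanh(\theta^{(j)\top}x_i)\big)\,x_i$$

are therefore i.i.d. and centered on that segment. Their covariance is the Fisher information

$$H_j=\mathbb E\big[\operatorname{sech}^2(\theta^{(j)\top}x_i)\,x_ix_i^\top\big].$$

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

## 3. Learning methodology

### 3.1. Optimization program

TVI-FL returns a minimizer $\hat\beta=(\hat\beta^{(1)},\dots,\hat\beta^{(n)})$ of

$$\sum_{i=1}^n\Big[\log\big(2\cosh(\beta^{(i)\top}x_i)\big)-x_a^{(i)}\beta^{(i)\top}x_i\Big]+\lambda_1\sum_{i=2}^n\|\beta^{(i)}-\beta^{(i-1)}\|+\lambda_2\sum_{i=1}^n\|\beta^{(i)}\|_1. \tag{1}$$

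Our results hold for any choice of minimizer. The estimated change-points are $\widehat{\mathcal D}=\{i:\hat\beta^{(i)}\ne\hat\beta^{(i-1)}\}$, and $\widehat D=|\widehat{\mathcal D}|$.

### 3.2. False change-points

Define the *bandwidth* and the *core* of segment $j$ by

$$\ell_j=\frac{4\lambda_1^2}{\operatorname{tr}H_j^{1/2}},\qquad \mathcal C_j=\{i:\ T_{j-1}+\ell_j\log^2m\le i\le T_j-\ell_j\log^2m\}.$$

An estimated change-point is *false* if it lies in a core. Such a point is many bandwidths away from every true change.

## 4. Theoretical analysis

### 4.1. Technical assumptions

All quantities may depend on $n$, except the positive constants $\phi_{\min}$, $\phi_{\max}$ and $M$.

**(A1)** *For all $i$ and all $v\in\mathbb R^m$, $\ \mathbb E(v^\top x_i)^2\ge\phi_{\min}\|v\|^2$ and $\ \mathbb E\exp(v^\top x_i)\le\exp(\phi_{\max}\|v\|^2/2)$.*

This is the eigenvalue condition of Le Bars et al., with the upper bound strengthened to a sub-Gaussian one. It holds, for instance, on graphs of bounded degree under a uniform Dobrushin condition (see Külske, 2003, for the sub-Gaussian bound).

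**(A2)** *For all $j$, $\ \|\theta^{(j)}\|\le M$.*

Under (A1) and (A2), the eigenvalues of $H_j$ lie between two positive constants. Indeed, for a unit vector $v$ and a large constant $K$, the Cauchy–Schwarz inequality shows that the event $|\theta^{(j)\top}x_i|>K$ contributes at most $\phi_{\min}/2$ to $\mathbb E(v^\top x_i)^2$.

**(A3)** *As $n\to\infty$, we have $\log n=m^{o(1)}$, $\ \lambda_1\ge m^{5/2}$ and $\ 0<\lambda_2\le 1/(\lambda_1\sqrt m)$.*

The graph may thus grow much more slowly than $n$. The last condition keeps the lasso term from competing with the fusion term. Nothing is assumed about the number or the sizes of the true changes.

### 4.2. Main results

We start from the optimality conditions, which restate Lemma 1 of Le Bars et al.

**Lemma 1** (Optimality conditions). *There are vectors $z_i$ with $\|z_i\|\le1$ and $z_0=z_n=0$, and vectors $w_i\in[-1,1]^m$, such that*

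$$\lambda_1(z_i-z_{i-1})=\big(\tanh(\hat\beta^{(i)\top}x_i)-x^{(i)}_a\big)x_i+\lambda_2w_i,\qquad \hat\beta^{(i+1)}-\hat\beta^{(i)}=\|\hat\beta^{(i+1)}-\hat\beta^{(i)}\|\,z_i.$$

*Proof.* Zero belongs to the subdifferential of (1) at $\hat\beta$. The $z_i$ and $w_i$ are the subgradients of the two penalties. ∎

We next introduce the constant. Let $B$ be a two-sided Brownian motion, and let $\mathcal V$ be the set of locations of the vertices of the least concave majorant of $B(t)-t^2$. This stationary point process is the range of $V(s)=\arg\max_t\{B(t)-(t-s)^2\}$. Groeneboom (2011, Theorem 1.3 and Lemma 2.4) proves that $V$ has $k_1R+O_{\mathbb P}(\sqrt R)$ jumps in $[0,R]$, where $k_1=8\,\mathbb EV(0)^2\approx2.10848$. Since $V(s)-s$ is stationary, the ergodic theorem then shows that $\mathcal V$ has intensity $k_1$ and that

$$\mathbb E\,\Big|\,R^{-1}|\mathcal V\cap(0,R]|-k_1\Big|\longrightarrow0\qquad(R\to\infty). \tag{2}$$

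Set

$$\kappa=\Big(\frac3{32}\Big)^{2/3}k_1\approx0.4351,\qquad \rho_j=\frac{\kappa}{\lambda_1^2}\,\operatorname{tr}(H_j^{1/2})\,\big(\operatorname{tr}H_j^{3/2}\big)^{1/3}.$$

For $i$ in segment $j$, define the linear smoother

$$\tilde\beta^{(i)}=\theta^{(j)}+\frac1{2\ell_j}\sum_{T_{j-1}\le k<T_j}H_j^{-1/2}\exp\Big(-\frac{|i-k|}{\ell_j}H_j^{1/2}\Big)\xi_k.$$

**Theorem 1** (Linear approximation). *Suppose (A1–A3) hold. There is a constant $C$ such that, with probability tending to one, uniformly over $j$ and $i\in\mathcal C_j$,*

$$\|\hat\beta^{(i)}-\tilde\beta^{(i)}\|\le m^{-1/5}\frac m{\lambda_1},\qquad \|\hat\beta^{(i)}-\theta^{(j)}\|^2=(1+o(1))\frac{\operatorname{tr}(H_j^{1/2})\operatorname{tr}(H_j^{-1/2})}{16\lambda_1^2},$$

*and $i$ is within distance $(\log n)^C/\rho_j$ of $\widehat{\mathcal D}$.*

The estimation error has order $m/\lambda_1$, so the distance to the smoother is of smaller order. Our main result counts the jumps by which the estimator follows the smoother.

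**Theorem 2** (Rate of false change-points). *Suppose (A1–A3) hold. For any sequence of indices $j$ and intervals $I\subset\mathcal C_j$ with $\rho_j|I|\to\infty$,*

$$\mathbb E\,\bigg|\frac{|\widehat{\mathcal D}\cap I|}{\rho_j|I|}-1\bigg|\longrightarrow0.$$

*Outline of the proof.* The full proof is in the Appendix. Given the sizes of the jumps, the second relation of Lemma 1 is linear. This is the familiar view of a lasso penalty as an adaptive quadratic penalty (Grandvalet, 1998). The remaining unknown is the cumulative jump size, a single increasing function shared by all $m$ coordinates. We show that it is nearly linear, which gives the smoother.

Jumps occur only where $\|z_k\|^2$ attains its maximum, 1. Locally, we write $\|z_k\|^2$ as a random walk minus a parabola, plus a convex function whose kinks are exactly the jumps, plus a remainder. The remainder is smaller than the walk at every scale, down to one timestamp. The jumps are therefore squeezed between two sets of approximate vertices of a concave majorant. A persistence estimate shows that these sets nearly coincide, and (2) counts them.

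**Corollary 1.** *Suppose (A1–A3) hold and $\lambda_1^2\log^2m=o(m\Delta_{\min})$. Let $\bar D=\sum_j\rho_j(T_j-T_{j-1})$, which has order $nm^{4/3}/\lambda_1^2$. Then the following hold in probability.*

1. *The number of false change-points is $(1+o(1))\bar D$. In particular, $\widehat D/((D+1)m^{1/3})\to\infty$.*
2. *Every timestamp is within $o(\Delta_{\min})$ of $\widehat{\mathcal D}$.*
3. *If also $\lambda_1^4\log^2m=o(m^{7/3}\Delta_{\min})$, then $\widehat D=(1+o(1))\bar D$.*

*Proof.* Each core fills a fraction $1-o(1)$ of its segment, and $\rho_j\ell_j$ has order $m^{1/3}$. Theorem 2 holds along every sequence of indices, hence uniformly in $j$, and summing gives the first claim. The second follows from Theorem 1. Under the last condition, only $o(\bar D)$ timestamps lie outside the cores. ∎

The first two claims cover, for example, $\lambda_1=\sqrt{n\log n}$ when $\Delta_{\min}$ has order $n$ and $n\ge m^5$. In the regime of the corollary, the events $\widehat D=D$ and $\widehat D\le D_{\max}$, for fixed $D_{\max}$, have vanishing probability. The normalized Hausdorff error is asymptotically that of the rule which flags every timestamp.

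The phenomenon comes from the penalty, and it persists under the squared loss.

**Proposition 1.** *Observe $\mu_i+\xi_i\in\mathbb R^m$, where $\mu_i=\theta^{(j)}$ on segment $j$ and the $\xi_i$ are independent standard Gaussian vectors. Let $\hat\beta$ minimize*

$$\tfrac12\sum_i\|\mu_i+\xi_i-\beta^{(i)}\|^2+\lambda_1\sum_i\|\beta^{(i)}-\beta^{(i-1)}\|.$$

*If $\log n=m^{o(1)}$ and $\lambda_1\ge m^{5/2}$, then Theorems 1 and 2 and Corollary 1 hold with $H_j=I$.*

## 5. An example

Take $H_j=I$, as for the empty graph or in Proposition 1. The bandwidth is $4\lambda_1^2/m$, and the estimation error is asymptotically $m/(4\lambda_1)$. There are asymptotically

$$4\kappa\,m^{1/3}\approx1.74\,m^{1/3}$$

false change-points per bandwidth. Increasing $\lambda_1$ widens the bandwidth but leaves this number unchanged.

This bears on model selection. The AIC of Le Bars et al. charges each estimated change-point for all its nonzero coordinates. For a dense fit, the charge is about $1.74\,m^{4/3}$ per bandwidth, whereas the smoother $\tilde\beta$ has $m/2$ degrees of freedom per bandwidth. The excess agrees with their observation that AIC selects fewer change-points than cross-validation. Our results are asymptotic, however, and make no numerical prediction at their sample sizes.

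## 6. Conclusion and future work

Away from the true changes, TVI-FL in growing dimension approximates a linear smoother by a step function, and the number of steps obeys an exact cube-root law.

Several regimes remain open. We use only the trivial bound on the number of jumps outside the cores, which is why the last claim of Corollary 1 needs an extra condition. The exponent $5/2$ in (A3) is unlikely to be optimal. We also do not treat values of $\lambda_2$ large enough to produce sparse fits.

# Appendix: Technical proofs

## Main results

The proofs use Lemmas 2–5, which are stated and proved in the next section.

**Conventions.** We work in one segment with a nonempty core and drop the index $j$. Put

$$\lambda=\lambda_1,\quad A=H^{1/2},\quad h=\frac1\ell,\quad\epsilon=m^{-1/3},\quad\nu^2=\frac\ell{\lambda^2}=\frac4{\operatorname{tr}A},\quad\sigma^2=\frac{\operatorname{tr}A^3}{\operatorname{tr}A}.$$

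Constants $c,C$ depend only on $\phi_{\min},\phi_{\max},M$. We have $cm^4\le\ell\le n$, $\ \lambda\asymp\sqrt{m\ell}$ and $\sigma\asymp1$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le(\log n)^CY$ w.o.p. By (A3), every positive power of $m$ dominates these logarithms.

**Continuous time.** Take as origin any timestamp within distance $\ell$ of the core, and place timestamp $i$ at time $ih$. These times form the *grid*. Let $z(t)$ interpolate the $z_i$ linearly. On $[(i-1)h,ih)$, set

$$b(t)=\ell(\hat\beta^{(i)}-\theta)/\lambda,\qquad\zeta(t)=\ell\xi_i/\lambda.$$

Let $W$ be the measure with mass $\|b(t)-b(t-)\|$ at $t$. Thus $ih$ is an atom of $W$ exactly when $i+1\in\widehat{\mathcal D}$.

Put $\Lambda=\frac12\log^2m$. On $[-\Lambda,\Lambda]$, Lemmas 1 and 2 give

$$z'=A^2b-\zeta+r',\qquad db=z\,dW,\qquad\|z\|\le1,\qquad\|z\|=1\ \ W\text{-a.e.}, \tag{3}$$

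where $r(0)=0$ and

$$\|r(t)-r(s)\|\lesssim m^{-1}|t-s|^{1/2},\qquad\sup\|b\|+W([-\Lambda,\Lambda])\lesssim1. \tag{4}$$

**The linear solution.** Extend the scores beyond the segment by independent copies, and define

$$b^*(t)=\tfrac12\int A^{-1}\exp(-A|t-u|)\,\zeta(u)\,du,\qquad z^*(t)=\int F_t(u)\,\zeta(u)\,du,$$

where $F_t(u)=-\frac12\operatorname{sgn}(t-u)\exp(-A|t-u|)$. Then $(b^*)'=z^*$ and $(z^*)'=A^2b^*-\zeta$. These are the two equations of (3), with $r=0$ and with Lebesgue measure in place of $W$. Direct integration gives

$$\nu^2\!\int F_tHF_s^\top=\Sigma(t-s),\qquad\Sigma(t)=\tfrac{\nu^2}4A(I-A|t|)\exp(-A|t|).$$

The function $\gamma=\operatorname{tr}\Sigma$ is $C$-Lipschitz, and the choice of $\ell$ makes $\gamma(0)=1$.

For $s,t\in[-\Lambda,\Lambda]$, write $d=\max(|t-s|,h)$. Lemma 3 gives $\|b^*(t)\|\lesssim1$ and

$$\begin{gathered}\langle z^*(t),z^*(s)\rangle=\gamma(t-s)+\tilde O(m^{-1/2}),\\ \|z^*(t)-z^*(s)\|\lesssim\sqrt d,\qquad\big|\|z^*(t)\|^2-\|z^*(s)\|^2\big|\lesssim\sqrt{d/m}.\end{gathered} \tag{5}$$

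Every application of Lemma 3 is uniform in the time arguments. The functions involved are Lipschitz with constant $n^{O(1)}$, so a union bound over a polynomially fine net suffices.

### Proof of Theorem 1

**Step 1: comparison with the linear solution.** Put $f=b-b^*$, $\ e=z-z^*-r$ and $dU=dW-dt$. Then

$$e'=A^2f,\qquad df=z\,dW-z^*dt.$$

We claim that, on $\mathcal T=[-\Lambda/2,\Lambda/2]$,

$$\sup\|e\|+\|f\|_{L^2}\lesssim\epsilon,\qquad\sup\|f\|+\sup_{J\text{ interval}}|U(J)|\lesssim\epsilon^{2/3}. \tag{6}$$

By (4) and (5), the functions $e$ and $f$ and the total variation of $f$ are $\tilde O(1)$ on $[-\Lambda,\Lambda]$. Let $\bar z=z^*/\|z^*\|$. By (3), we have $\langle z-\bar z,z\rangle\ge0$ $W$-a.e., and $\langle\bar z-z,\bar z\rangle\ge\frac12\|z-\bar z\|^2$ everywhere. Since $\|z^*\|\ge\frac12$, we obtain the inequality of measures

$$\langle z-\bar z,df\rangle\ge\tfrac14\|z-\bar z\|^2dt. \tag{7}$$

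Write $z-\bar z=e+y$, with $y=r+z^*-\bar z$. By (4) and (5), $\|y\|\lesssim m^{-1/2}$, and $y$ oscillates by $\tilde O(\epsilon^2)$ on intervals of length $\epsilon$.

Fix $|t_0|\le3\Lambda/4$ and integrate (7) over $[-\Lambda,\Lambda]$ against $\chi(t)=\exp(-c_0|t-t_0|)$. Boundary terms in the integrations by parts below are smaller than any power of $1/m$. Up to such terms,

$$\int\chi\langle e,df\rangle=-\int\chi\|Af\|^2-\int\chi'\langle e,f\rangle.$$

For a small constant $c_0$, the last integral can be absorbed, and we get

$$\mathcal E:=\int\chi\,(\|e\|^2+\|f\|^2)\lesssim\Big|\int\chi\langle y,df\rangle\Big|+\frac1m.$$

Let $y_\epsilon$ interpolate $y$ linearly at a mesh of order $\epsilon$. Then $\|y-y_\epsilon\|\lesssim\epsilon^2$ and $\|(\chi y_\epsilon)'\|\lesssim\epsilon\chi$. Bound the contribution of $y-y_\epsilon$ using the total variation of $f$, and integrate that of $y_\epsilon$ by parts. This gives $\mathcal E\lesssim\epsilon^2+\epsilon\sqrt{\mathcal E}$, so $\mathcal E\lesssim\epsilon^2$. Since $e'=A^2f$, the first bound in (6) follows, even on $[-3\Lambda/4,3\Lambda/4]$.

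In particular $\|z-z^*\|\lesssim\epsilon$ there. For $t_0\in\mathcal T$, (5) now gives

$$\langle z^*(t_0),df(t)\rangle=\gamma(t-t_0)\,dU(t)+\tilde O(\epsilon)(dW+dt).$$

Let $\varphi$ be Lipschitz, with values in $[0,1]$ and with support in a fixed neighborhood of $t_0$ on which $\gamma(t-t_0)\ge\frac12$. Multiplying by $\varphi(t)/\gamma(t-t_0)$ and integrating by parts yields

$$\Big|\int\varphi\,dU\Big|\lesssim\epsilon\,(1+\|\varphi'\|_{L^2}).$$

Approximate the indicator of a short interval $J$, from above and from below, by trapezoids with ramps of width $\epsilon^{2/3}$. Since $W\ge0$, we obtain $|U(J)|\lesssim\epsilon^{2/3}$. A longer interval is a union of $O(\Lambda)$ short ones.

On an interval of length $\epsilon^{2/3}$, the function $f$ therefore oscillates by $\tilde O(\epsilon^{2/3})$, and its mean square is $\tilde O(\epsilon^{4/3})$. This completes the proof of (6).

The kernels defining $b^*(0)$ and $\ell(\tilde\beta^{(0)}-\theta)/\lambda$ differ by $O(h+\exp(-c\Lambda))$ in $L^2$. Lemma 3 and (6) thus give

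$$\|\hat\beta^{(0)}-\tilde\beta^{(0)}\|\lesssim m^{-2/9}\lambda/\ell,\qquad\|b^*(0)\|^2=\frac{\operatorname{tr}A^{-1}}{\operatorname{tr}A}+\tilde O(m^{-1/2}).$$

As $\lambda/\ell=\operatorname{tr}A/(4\lambda)$, a union bound over the origin proves the first two assertions.

**Step 2: local expansion of $\|z\|^2$.** Consider a window $[-t_1,t_1]$ with $t_1\lesssim\epsilon^{2/3}$. Call a function *negligible* if its increment between any two grid points $s,t$ of the window is $\tilde O(\epsilon^{5/3}|t-s|^{1/2})$. We claim that there is a convex piece-wise linear function $\Phi$, with $\Phi''=3\sigma^2W$, such that

$$\tfrac12\|z(t)\|^2=\tfrac12\|z^*(t)\|^2-\tfrac32\sigma^2t^2+\Phi(t)+\text{negligible}. \tag{8}$$

By (6) and Cauchy–Schwarz, $\|e(t)-e(s)\|\lesssim\epsilon|t-s|^{1/2}$. When we expand $\|z^*+e+r\|^2$, the term $\|e\|^2$ and all terms containing $r$ are therefore negligible. It remains to study $\langle z^*,e\rangle$. We shall use the following consequence of (6) and integration by parts, valid for any function $g$ of bounded variation:

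$$\Big\|\int_{\mathcal T}g\,dU\Big\|\lesssim\epsilon^{2/3}\big(\sup\|g\|+\mathrm{TV}(g)\big). \tag{9}$$

In the sense of measures,

$$-e''+A^2e=-A^2\,(z^*dU+e\,dU+r\,dW).$$

Let $K(t)=\frac12A\exp(-A|t|)$. Green's formula on $\mathcal T$ gives $e=e_1+e_2$ on $[-1,1]$, where

$$e_1(t)=-\int_{\mathcal T}K(t-u)z^*(u)\,dU(u),\qquad e_2(t)=-\int_{\mathcal T}K(t-u)\,(e\,dU+r\,dW)+\text{boundary terms}.$$

The boundary terms and their derivatives are $\tilde O(\exp(-c\Lambda))$. As functions of $u$, both $K(t-u)e(u)$ and $K'(t-u)e(u)$ have supremum and total variation $\tilde O(\epsilon)$. By (9) and (4), $\|e_2\|+\|e_2'\|\lesssim\epsilon^{5/3}$. Hence $\langle z^*,e_2\rangle$ is negligible.

Next write

$$\langle z^*(t),K(t-u)z^*(u)\rangle=\Gamma(t-u)+\tilde\Gamma(t,u),\qquad\Gamma=\operatorname{tr}(K\Sigma).$$

Fix distinct grid points $s,t$ of the window, and put $d=|t-s|$ and $Q(u)=\tilde\Gamma(t,u)-\tilde\Gamma(s,u)$. Then $Q(u)$ is the deviation bounded in Lemma 3, for the kernels $F_u$ and $G_u=K(t-u)F_t-K(s-u)F_s$. Since $K$ is Lipschitz, for $|u-u'|\le1$ the $L^2$ norms of these kernels satisfy

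$$|F_u|\le C,\quad|F_u-F_{u'}|\le C|u-u'|^{1/2},\quad|G_u|\le C\sqrt d,\quad|G_u-G_{u'}|\le C\sqrt{d\,|u-u'|}.$$

So $|Q|\lesssim\sqrt{d/m}$, and $Q$ oscillates by $\tilde O(\epsilon^{1/3}\sqrt{d/m})$ on intervals of length $\epsilon^{2/3}$.

Replace $Q$ by a step function at that mesh. This changes $\int Q\,dU$ by $\tilde O(\epsilon^{1/3}\sqrt{d/m})$. The step function has total variation $\tilde O(\epsilon^{-1/3}\sqrt{d/m})$. By (9),

$$\Big|\int_{\mathcal T}Q\,dU\Big|\lesssim\epsilon^{1/3}\sqrt{d/m}=\epsilon^{11/6}\sqrt d.$$

Up to a negligible function, $\langle z^*,e\rangle$ therefore equals $\Psi(t)=-\int_{\mathcal T}\Gamma(t-u)\,dU(u)$. Explicitly,

$$\Gamma(t)=\tfrac{\nu^2}8\operatorname{tr}\big[A^2(I-A|t|)\exp(-2A|t|)\big],\qquad\Gamma'(0\pm)=\mp\tfrac32\sigma^2.$$

Thus $\Gamma''$ is a point mass $-3\sigma^2$ at zero, plus a function with bounded supremum and total variation. By (9),

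$$\Psi''=3\sigma^2(dW-dt)+\tilde O(\epsilon^{2/3})\,dt.$$

Integrated twice from the origin, the last term has increments $\tilde O(\epsilon^{2/3}t_1d)=\tilde O(\epsilon^{5/3}\sqrt d)$. We absorb the affine part into $\Phi$, and (8) follows.

**Step 3: gaps.** Let $s<t$ be consecutive atoms of $W$ such that $[s,t]$ meets $[-\epsilon^{2/3},\epsilon^{2/3}]$. By (6), such pairs cover that interval and satisfy $t-s\lesssim\epsilon^{2/3}$, so (8) applies.

If $t-s\ge3h$, choose a grid point $u$ in the middle third of $[s,t]$. We have $\|z(u)\|\le1=\|z(s)\|=\|z(t)\|$, and $\Phi$ is affine on $[s,t]$. Compare each term of (8) at $u$ with its chord over $[s,t]$. Using (5), we find

$$\tfrac32\sigma^2(u-s)(t-u)\lesssim\sqrt{(t-s)/m}.$$

Hence $t-s\lesssim\epsilon$. Since $\epsilon\ell\asymp1/\rho$, this proves the last assertion. ∎

### Proof of Theorem 2

Put

$$L=\ell\Big(\frac{2\nu}{3\sigma}\Big)^{2/3}=\frac{k_1}\rho,\qquad N=\lceil L(\log n)^{C_0}\rceil,\qquad\eta=m^{-1/20}.$$

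Here $C_0\ge3$ is large enough that the gaps of Step 3 are w.o.p. shorter than $N$ timestamps. Note that $L\ge m^3$ and $Nh\lesssim\epsilon$.

**Step 4: a scalar random walk.** Let $z^\circ$ be obtained from $z^*(0)$ by deleting the terms in $\xi_i$ with $-2N<i\le2N$. For those $i$, set

$$X_i=-\langle z^\circ,\xi_i\rangle/\|Az^\circ\|,$$

using any fixed direction if $z^\circ=0$. Given $z^\circ$, the $X_i$ are i.i.d., centered, of unit variance and uniformly sub-Gaussian. Define

$$S_0=0,\qquad S_k-S_{k-1}=X_k,\qquad Y_k=S_k-L^{-3/2}k^2.$$

For grid points $s<t$ in $[-2Nh,2Nh]$, with $d=t-s$,

$$\tfrac12\|z^*(t)\|^2-\tfrac12\|z^*(s)\|^2+\Big\langle z^\circ,\int_s^t\zeta\Big\rangle=\Big\langle\tfrac{z^*(t)+z^*(s)}2-z^\circ,\ z^*(t)-z^*(s)\Big\rangle+\Big\langle z^\circ,A^2\!\int_s^tb^*\Big\rangle.$$

Apply Lemma 3 to the two products on the right. Their deterministic terms sum to zero, as the left side shows. The kernel norms are $\tilde O(\sqrt\epsilon)$ and $O(\sqrt d)$ in the first product, and $O(1)$ and $O(d)$ in the second. The whole expression is therefore $\tilde O(\epsilon^2\sqrt d)$.

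Lemma 3 also gives $\|Az^\circ\|^2=\sigma^2+\tilde O(\epsilon)$, and sub-Gaussianity gives $|S_k-S_j|\lesssim|k-j|^{1/2}$. Multiply (8) by $\lambda/\sigma$, and note that $\lambda\epsilon^{5/3}\sqrt h\asymp m^{-1/18}$. W.o.p., for all $|j|,|k|\le2N$,

$$\frac\lambda{2\sigma}\|z_k\|^2=Y_k+\Phi_k+\varrho_k,\qquad|\varrho_k-\varrho_j|\le\frac\eta2|k-j|^{1/2}. \tag{10}$$

The sequence $\Phi_k=\lambda\Phi(kh)/\sigma$ is convex. It has a kink at $k$ exactly when $kh$ is an atom of $W$.

**Step 5: jumps are approximate vertices.** For $\alpha\in\mathbb R$ and $|k|\le N$, call $k$ an *$\alpha$-vertex* if there is a slope $v$ such that

$$Y_j-Y_k\le v(j-k)+\alpha|j-k|^{1/2}\qquad\text{for all }|j-k|\le N. \tag{11}$$

If $kh$ is an atom, then $\|z_j\|\le1=\|z_k\|$ for all $j$. By (10), $k$ is an $\eta$-vertex, with $-v$ any subgradient of $\Phi$ at $k$.

Conversely, let $k$ be a $(-\eta)$-vertex with slope $v$, and suppose that $kh$ is not an atom. The nearest kinks on either side are within distance $N$. Between them, $\Phi$ is affine with some slope $-v'$. For each of these two kinks $j$, we have $\|z_j\|\ge\|z_k\|$, so (10) and (11) give

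$$(v-v')(j-k)\ge\tfrac\eta2|j-k|^{1/2}>0.$$

This is impossible, because the two values of $j-k$ have opposite signs. Hence, w.o.p.,

$$k\text{ is a }(-\eta)\text{-vertex}\ \Longrightarrow\ k+1\in\widehat{\mathcal D}\ \Longrightarrow\ k\text{ is an }\eta\text{-vertex}. \tag{12}$$

**Step 6: near-ties are rare.** We claim that

$$\mathbb P\big(|S_{\pm k}|\le2\eta\sqrt k\big)\le C\eta^{1/2}\qquad\text{for }1\le k\le\eta^{-1/3}. \tag{13}$$

The two signs are treated alike. Let $\Xi=\xi_1+\dots+\xi_k$. We have

$$\|\xi_1\|^2\ge m\exp(-4|\theta^\top x_1|),\qquad|\langle\xi_1,\Xi-\xi_1\rangle|\lesssim\sqrt{km}.$$

By (A1) and (A2), it follows that $\|\Xi\|^2\ge m\eta^{1/2}$ with probability at least $1-C\eta$.

Given $\Xi$, the variable $\langle z^\circ,\Xi\rangle$ is a sum of independent centered terms. Its variance has order $\|\Xi\|^2/m$, and its Lyapunov ratio is $O(\ell^{-1/2})$. Since $\|Az^\circ\|\le C$ w.o.p., the Berry–Esseen theorem bounds the probability in (13) by $C(\eta^{3/4}\sqrt k+\ell^{-1/2}+\eta)$. This is at most $C\eta^{1/2}$.

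**Step 7: summation over blocks.** Fix $R$. By (12), (13) and Lemma 5, the number of estimated change-points in a block of $\lfloor RL\rfloor$ timestamps starting in the core can be coupled with $|\mathcal V\cap(0,R]|$. The $L^1$ error tends to zero, uniformly over the block.

Cut $I$ into such blocks. The last, incomplete block contributes $O(R)$ in expectation, while $|I|/L\to\infty$. The triangle inequality gives

$$\limsup_{n\to\infty}\ \mathbb E\,\bigg|\frac{|\widehat{\mathcal D}\cap I|}{|I|/L}-k_1\bigg|\le\mathbb E\,\Big|R^{-1}|\mathcal V\cap(0,R]|-k_1\Big|.$$

Let $R\to\infty$, and use (2) together with $\rho=k_1/L$. ∎

### Proof of Proposition 1

The optimality conditions are now $\lambda(z_i-z_{i-1})=\hat\beta^{(i)}-\theta-\xi_i$. In the proof of Lemma 2, take $g_i=\delta_i$, $\ \hat H_i=I$ and $\lambda_2=0$. The polynomial bound that ends the doubling argument comes from $\|\delta_i\|\le2\lambda+\|\xi_i\|$. Gaussian tail bounds replace the boundedness of the scores, and Lemma 3 follows directly from the Hanson–Wright inequality. In Step 6, $\|\xi_1\|^2\ge m/2$ w.o.p. No other step uses the Ising model. ∎

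## Supplementary lemmas

Write $\delta_i=\hat\beta^{(i)}-\theta$ and $g_i=\big(\tanh(\hat\beta^{(i)\top}x_i)-\tanh(\theta^\top x_i)\big)x_i$. For an interval $J$ of timestamps, let $\mathrm{TV}_J=\sum_{i,i+1\in J}\|\delta_{i+1}-\delta_i\|$.

**Lemma 2** (A priori bounds). *Uniformly over intervals $J$ with $|J|\le\ell$ that lie at distance at least $\ell$ from both ends of the segment,*

$$\max_{i\in J}\|\delta_i\|+\mathrm{TV}_J\lesssim\frac\lambda\ell,\qquad\Big\|\sum_{i\in J}(g_i-H\delta_i+\lambda_2w_i)\Big\|\lesssim\frac\lambda m\sqrt{\frac{|J|}\ell}.$$

*Proof.* Let $\hat H_i=\operatorname{sech}^2(\theta^\top x_i)x_ix_i^\top$. Hoeffding's inequality, applied entrywise, gives for all intervals $J$ of the segment

$$\Big\|\sum_J\xi_i\Big\|\lesssim\sqrt{m|J|},\qquad\Big\|\sum_J(\hat H_i-H)\Big\|_F\lesssim m\sqrt{|J|}. \tag{14}$$

The self-concordance bound $|(\log\operatorname{sech}^2)'|\le2$ (cf. Bach, 2010) implies

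$$v\,(\tanh(u+v)-\tanh u)\ge\frac{\operatorname{sech}^2(u)\,v^2}{1+2|v|}.$$

Hence $\langle g_i,\delta_i\rangle\ge\langle\hat H_i,P(\delta_i)\rangle$, where $P(\delta)=\delta\delta^\top/(1+2\sqrt m\|\delta\|)$. The map $P$ vanishes at zero and is $2m^{-1/2}$-Lipschitz in Frobenius norm.

For $J=[j,k]$, Lemma 1 and summation by parts give

$$\sum_J\langle g_i-\xi_i+\lambda_2w_i,\delta_i\rangle+\lambda\mathrm{TV}_J\le\lambda(\|\delta_j\|+\|\delta_k\|).$$

Suppose $|J|\le\ell$. By (14), (A3) and summation by parts, each of the sums

$$\sum_J\langle\xi_i,\delta_i\rangle,\qquad\sum_J\langle\hat H_i-H,P(\delta_i)\rangle,\qquad\lambda_2\sum_J\langle w_i,\delta_i\rangle$$

is $\tilde O(\sqrt{m|J|})\,(\|\delta_k\|+\mathrm{TV}_J)$. Put $\ell_0=\ell/(\log n)^C$ with $C$ large, and $\psi(t)=t^2/(1+2\sqrt m\,t)$. For $|J|\le\ell_0$ we obtain

$$c\sum_J\psi(\|\delta_i\|)+\lambda\mathrm{TV}_J\le3\lambda(\|\delta_j\|+\|\delta_k\|). \tag{15}$$

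Let $\ell_1=\lfloor\ell_0/\log^2n\rfloor$, and suppose that $t=\|\delta_i\|\ge C'\lambda/\ell_1$, with $C'$ large. We claim that $\|\delta_{i'}\|>2t$ for some $i'$ with $|i'-i|\le\ell_1$.

If not, (15) on $[i-\ell_1,i+\ell_1]$ provides $j\le i\le k$ in that interval with $\psi(\|\delta_j\|),\psi(\|\delta_k\|)\le C\lambda t/\ell_1$. This bound is less than $\psi(t/10)$, because $\psi(t/10)\ge ct\min(t,m^{-1/2})$ and $\lambda/\ell_1=o(m^{-1/2})$. So $\|\delta_j\|,\|\delta_k\|<t/10$. Then (15) gives $\mathrm{TV}_{[j,k]}\le0.6\,t$, whereas $\mathrm{TV}_{[j,k]}\ge0.9\,t$. This proves the claim.

If $i$ is at distance at least $\ell$ from the ends, we can iterate the claim $\lfloor\log^2n\rfloor$ times. The total variation of $\hat\beta$ would then exceed every power of $n$. But comparison with $\beta=0$ in (1) bounds it by $n/\lambda$. Hence $\|\delta_i\|\lesssim\lambda/\ell$. Covering $J$ by intervals of length at most $\ell_0$ and applying (15) gives the bound on $\mathrm{TV}_J$.

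In particular $|\delta_i^\top x_i|\le1$, so $\|g_i-\hat H_i\delta_i\|\le C\sqrt m\,\delta_i^\top\hat H_i\delta_i$. Summation by parts and (14) yield

$$\Big\|\sum_J(\hat H_i-H)\delta_i\Big\|\lesssim m\sqrt{|J|}\,\frac\lambda\ell,\qquad\sum_J\delta_i^\top\hat H_i\delta_i\lesssim\big(|J|+m\sqrt{|J|}\big)\frac{\lambda^2}{\ell^2}.$$

Also $\lambda_2\|\sum_Jw_i\|\le|J|/\lambda$. The second assertion follows from $\lambda^2\asymp m\ell$ and $\ell\ge cm^4$. ∎

For a deterministic matrix-valued function $F$, write $\zeta(F)=\int F\zeta$ and $|F|^2=\int\|F\|^2$.

**Lemma 3** (Concentration). *We have $\|\zeta(F)\|\lesssim|F|$. If $F$ and $G$ have $L^2$ norm, supremum and total variation $O(1)$, then*

$$\Big|\langle\zeta(F),\zeta(G)\rangle-\nu^2\!\int\operatorname{tr}(FHG^\top)\Big|\lesssim m^{-1/2}|F||G|+\sqrt h\,|G|+h.$$

*Proof.* Let $\bar F_i$ be the average of $F$ over $[(i-1)h,ih)$. Then $\zeta(F)=\lambda^{-1}\sum\bar F_i\xi_i$ and $\sum\|\bar F_i\|^2\le\ell|F|^2$. Each coordinate of $\zeta(F)$ is sub-Gaussian at scale $m^{-1/2}|F|$, which gives the first bound.

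The inner product is $\lambda^{-2}\sum_{i,k}\xi_i^\top\bar F_i^\top\bar G_k\xi_k$. Its mean differs from the stated integral by at most $C\nu^2mh\,\mathrm{TV}(F)\sup\|G\|=O(h)$. Since $\|\xi_i\|^2\le4m$, Hoeffding's inequality bounds the centered diagonal part by

$$\tilde O\big(\lambda^{-2}m\sqrt\ell\,|G|\big)=\tilde O\big(\sqrt h\,|G|\big).$$

For the part with $i\ne k$, decouple the two sequences and compare each in turn with a Gaussian sequence, as in Rudelson and Vershynin (2013). This uses only that the $\xi_i$ are independent, centered, sub-Gaussian vectors. It shows that this part is sub-exponential, at the scale of the Frobenius norm

$$\lambda^{-2}\Big(\sum_{i,k}\|\bar F_i^\top\bar G_k\|_F^2\Big)^{1/2}\le\lambda^{-2}\sqrt m\,\ell\,|F||G|\le Cm^{-1/2}|F||G|.\qquad∎$$

The next argument, which combines optional stopping with positive correlation, is in the spirit of Denisov, Sakhanenko and Wachtel (2018).

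**Lemma 4** (Persistence). *Let $S$ be a random walk with i.i.d. centered, uniformly sub-Gaussian steps $X_j$ of unit variance. For $x\ge0$ and $1\le k\le n$,*

$$\mathbb P\big(S_j\le x+\sqrt j/\log^2n\ \text{ for all }j\le k\big)\le C(x+\log n)/\sqrt k.$$

*Proof.* Let $\tau$ be the first time at which the inequality fails. Put $q_k=\mathbb P(\tau>k)$ and $q^*=\max_{k\le n}\sqrt k\,q_k$. The event $\{\tau>k\}$ and the negative part $(S_k)_-$ are both decreasing in the steps. By Harris's inequality and optional stopping,

$$c\sqrt k\,q_k\le\mathbb E(S_{\tau\wedge k})_-=\mathbb E(S_{\tau\wedge k})_+\le x+\frac{\mathbb E\sqrt{\tau\wedge k}}{\log^2n}+\mathbb E\max_{j\le n}|X_j|.$$

Moreover, $\mathbb E\sqrt{\tau\wedge k}\le1+q^*\log n$. Maximize over $k$ and absorb the term $q^*/\log n$. ∎

**Lemma 5** (Approximate vertices). *Let $Y$ be the walk of Step 4, and assume (13). For fixed $R$, let $Z^\pm$ be the number of $(\pm\eta)$-vertices in $(0,RL]$. There is a coupling with $Z=|\mathcal V\cap(0,R]|$ such that $\mathbb E|Z^\pm-Z|\to0$.*

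*Proof.* **The two counts nearly agree.** We show that

$$\mathbb P\big(k\text{ is an }\eta\text{-vertex but not a }(-\eta)\text{-vertex}\big)\lesssim\eta^{1/6}/L. \tag{16}$$

Shifting the parabola only changes the slope in (11), so we may take $k=0$. We condition on $z^\circ$, which makes the two sides of the walk independent. Put

$$V_\pm(\alpha)=\max_{1\le j\le N}\frac{Y_{\pm j}-\alpha\sqrt j}j,\qquad E_\pm(v)=\{V_\pm(\eta)\le v\le V_\pm(-\eta)\},\qquad v_0=\frac{\log n}{\sqrt L}.$$

Then $0$ is an $\alpha$-vertex exactly when $V_+(\alpha)+V_-(\alpha)\le0$. Taking $j=\lceil L\rceil$ shows that $V_\pm(\eta)\ge-v_0$ w.o.p.

Suppose that this holds and that the event in (16) occurs. If $V_+(-\eta)+V_-(\eta)\ge0$, then $E_+(v)$ occurs with $v=-V_-(\eta)$. Otherwise $E_-(v)$ occurs with $v=-V_+(-\eta)$. In both cases $|v|\le v_0$, the slope $v$ depends only on the opposite side of the walk, and that side satisfies $V_\mp(\eta)\le v_0$. Up to an error smaller than any power of $1/n$, the conditional probability is therefore at most

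$$\sum_\pm\mathbb P\big(V_\mp(\eta)\le v_0\big)\sup_{|v|\le v_0}\mathbb P\big(E_\pm(v)\big). \tag{17}$$

We estimate both factors for the right side of the walk; the left side is identical. Fix $|v|\le v_0$ and let $\bar Y_j=Y_j-vj$. For $j_0,k\le N/2$ and $x\ge0$,

$$\mathbb P\big(\bar Y_{j_0+j}-\bar Y_{j_0}\le x+\eta\sqrt j\ \text{ for all }j\le k\big)\lesssim(1+x)/\sqrt k. \tag{18}$$

Indeed, the drift over $j$ steps is $\tilde O(j/\sqrt L)$, so Lemma 4 applies for $k\le L/(\log n)^C$. Monotonicity in $k$ extends the bound at the cost of logarithms. In particular, the first factor in (17) is $\tilde O(L^{-1/2})$.

Let $\tau$ be the first $j\ge1$ with $\bar Y_j\ge-\eta\sqrt j$. On $E_+(v)$ we have $\tau\le N$ and $|\bar Y_\tau|\le\eta\sqrt\tau$, and also

$$\bar Y_{\tau+j}-\bar Y_\tau\le2\eta\sqrt\tau+\eta\sqrt j\qquad(j\le N-\tau).$$

Since $N\ge L\log^3n$, the parabola excludes $N/2<\tau\le N$ w.o.p. The Markov property and (18) give

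$$\mathbb P(E_+(v))\lesssim L^{-1/2}\Big(\eta\,\mathbb E\sqrt{\tau\wedge(N/2)}+\mathbb P\big(\tau\le N,\ |\bar Y_\tau|\le\eta\sqrt\tau\big)\Big).$$

By (18), $\mathbb P(\tau>k)\lesssim k^{-1/2}$, so the expectation is $\tilde O(1)$. Split the last probability at $\tau=\eta^{-1/3}$. For $k\le\eta^{-1/3}$ we have $|\bar Y_k-S_k|\le\eta\sqrt k$, so this probability is at most

$$\tilde O(\eta^{1/6})+\sum_{k\le\eta^{-1/3}}\mathbb P\big(|S_k|\le2\eta\sqrt k\big).$$

This bound does not depend on $v$. By (13), its average over $z^\circ$ is $\tilde O(\eta^{1/6})$. This proves (16), and hence $\mathbb E(Z^+-Z^-)\to0$.

**Coupling.** We use Sakhanenko's (1984) form of the Komlós–Major–Tusnády theorem. If i.i.d. centered steps of unit variance satisfy $\alpha\,\mathbb E[|X|^3\exp(\alpha|X|)]\le1$, then the walk can be coupled with a Brownian motion $B_0$ so that

$$\mathbb E\exp\Big(c\alpha\max_{k\le k_0}|S_k-B_0(k)|\Big)\le1+\alpha\sqrt{k_0},$$

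with $c$ universal. Apply this to each side of the walk, conditionally on $z^\circ$, with $k_0=2N$ and a constant $\alpha$. After rescaling, we obtain a two-sided Brownian motion $B$ with

$$\big|L^{-1/2}Y_k-(B(t)-t^2)\big|\lesssim L^{-1/2}\qquad\text{for }|k|\le2N,\ |Lt-k|\le1. \tag{19}$$

**Upper bound.** Let $k\in(0,RL]$ be a $(-\eta)$-vertex with slope $v$. Testing (11) at $j=k\pm\lceil L\rceil$ shows that $|v|\le2v_0$ w.o.p. The last maximizer $t^*$ of $B(t)-t^2-v\sqrt L\,t$ belongs to $\mathcal V$, and w.o.p. $|t^*|\le C\log n$. Then (11) and (19) give $|Lt^*-k|\lesssim\eta^{-2}$.

If $k<k'$ are two such vertices, adding their inequalities (11) gives $2\eta\sqrt{k'-k}\le4v_0(k'-k)$. Hence $k'-k\ge\eta^2L/(4\log^2n)$, which exceeds $\eta^{-2}$ by a power of $m$. Distinct vertices therefore give distinct points of $\mathcal V\cap[-o(1),R+o(1)]$. Since $\mathcal V$ has finite intensity and $Z^-\le n$, we get $\mathbb E(Z^--Z)_+\to0$.

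**Lower bound.** Almost surely, $\mathcal V\cap(0,R]$ is a finite subset of $(0,R)$. Each of its points is the unique maximizer of $B(t)-t^2-vt$ for some $v$. By (19), a maximizer $k$ of $Y_k-vk/\sqrt L$ over $|k|\le2N$ has $k/L$ converging in probability to that point. Such a $k$ is a $0$-vertex, and hence an $\eta$-vertex. Thus $\mathbb P(Z^+\ge Z)\to1$. Since $Z$ has a fixed integrable law, $\mathbb E(Z-Z^+)_+\to0$.

Together with $Z^-\le Z^+$ and $\mathbb E(Z^+-Z^-)\to0$, the two bounds prove the lemma. ∎
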